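# Omitting one small component can make an adaptively-structured mixed model exponentially inaccurate

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptively-structured mixed models predict individual trajectories asymptotically as well as an oracle when the number of components is correct. In practice, components which explain little variance are omitted. We show that the oracle property can then fail severely. Suppose that each cluster has $n\ge2$ uniformly placed observations, that the error variance is $\sigma^2$, and that the cubic spline basis is sufficiently fine. We construct normal two-component models, with eigenvalues arbitrarily close to any given $\lambda_1>\lambda_2>0$, for which the one-component fit has asymptotic prediction error above $\lambda_2\exp\{(n-1)\lambda_1/\sigma^2\}$. When $\lambda_2/\lambda_1$ is small, the fraction-of-variance rule selects this fit. The examples use sharply localized design functions. For one-component population fits with an unrestricted design function, we prove an upper bound with the same leading exponent, expressed through the fitted error variance. We also give an explicit, weaker lower bound for any number $K<n$ of fitted components.

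## 1 Introduction

In this paper, we study how far the oracle property of adaptively-structured mixed models (AdaStruMMs; Ogden, 2024) extends beyond a correctly specified number of components. The data are

$$
Y_{ij}=\mu_i(x_{ij})+\epsilon_{ij},\qquad i=1,\dots,d,\quad j=1,\dots,n,
$$

with $\epsilon_{ij}\sim N(0,\sigma^2)$. An AdaStruMM represents $\mu_i$ by a mean function and $K$ random effects, whose design functions are estimated by penalized likelihood.

Theorem 3 of Ogden (2024) shows that the fitted trajectories approach the oracle predictions as $d\to\infty$, provided that $K$ is correct. The practical procedure instead retains enough components to explain nearly all the variance. Projecting the oracle prediction onto the leading eigenfunctions costs at most the omitted variance, so one might hope for a similar guarantee for the likelihood fit. We give three results about this possibility.

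1. *Amplification.* For $K<n$ and a sufficiently fine basis, adding one localized component of variance $\delta$ to a $K$-component model can increase the error of the $K$-component fit by almost $\delta/\omega$. Here $\omega$ is an explicit average posterior variance, which is small when the retained random effects are well determined (Theorem 1).
2. *Exponential compounding.* For $K=1$ and a sufficiently fine basis, the error can exceed the omitted eigenvalue by the factor $\exp\{(n-1)\lambda_1/\sigma^2\}$, however small that eigenvalue is (Theorem 2). The selected model can therefore be arbitrarily less accurate than the population mean (Corollary 1).
3. *Sharpness.* For $K=1$, when the expected likelihood is maximized over an unrestricted design function, the error is at most $s\exp\{\tau+O(\tau^{3/4})\}$. Here $s$ is the fitted error variance, $T$ is the total trajectory variance, and $\tau=(n-1)(T+\sigma^2)/s$. The examples attain $s\exp(\tau-2n)$ (Theorem 3).

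## 2 Background

### 2.1 Existing theory controls the omitted variation in a strong sense

Reduced-rank likelihoods for sparse curves were developed by James et al. (2000). Paul and Peng (2009) obtain convergence rates when the eigenfunctions have bounded derivatives and the error of the low-rank approximation vanishes as the sample grows. He et al. (2024) obtain rates for penalized splines under a class of losses which includes the normal likelihood, measuring the omitted covariance in the supremum norm. Ogden (2024) assumes that the rank is exactly correct. These results do not cover a fixed omitted component which is small only in total variance.

With complete data on a common grid, there is no such difficulty. Tipping and Bishop (1999) show that the likelihood is maximized by the leading eigenvectors whatever the true rank. At population level, the fitted component variances then do not exceed the true ones.

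### 2.2 Low-rank fits are known to be unstable in other ways

Least-squares low-rank approximation with missing entries need not have a solution (Gillis and Glineur, 2011). It also over-fits in finite samples, and probabilistic models are a recommended remedy (Ilin and Raiko, 2010). The effect studied here occurs in the probabilistic model, at its global maximum, with unlimited data. It is a property of the pseudo-true parameter in the sense of White (1982).

The closest example we know is that of Hahn et al. (2013). They give a two-factor model whose Kullback–Leibler projection onto one factor predicts one coordinate poorly. Our basic mechanism is also related to the instability of total least squares (Golub and Van Loan, 1980). We are not aware of earlier exponential lower bounds, or matching upper bounds, for under-fitted reduced-rank likelihoods.

## 3 Under-fitted models

### 3.1 Specify the true process and the estimator

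We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2[0,1]$ norm, and impose the following conditions.

**(A1)** *Design.* Every cluster has $n\ge2$ observations, and the $x_{ij}$ are independent and uniform on $[0,1]$.

**(A2)** *True process.* We have $\mu_i(x)=g(x)^{\mathrm T}u_i$, where $g:[0,1]\to\mathbb R^{K_0}$ is bounded and measurable and $u_i\sim N(0,I)$. Covariates, random effects and errors are mutually independent, and $\sigma>0$.

The non-zero eigenvalues of the process are those of the Gram matrix $\int gg^{\mathrm T}$. Their sum $T=\|g\|^2$ is the error made by predicting every trajectory by the population mean.

The fitted model has mean $m$, design function $f:[0,1]\to\mathbb R^K$ and error variance $s$. Its penalized log-likelihood is the normal log-likelihood minus $\gamma(\|m''\|^2+\|f''\|^2)/(2s)$. We do not require orthogonal components, since rotating $f$ changes neither this criterion nor the predictions.

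**(A3)** *Estimator.* The functions $m$ and $f$ lie in a cubic spline space with equally spaced knots and fixed dimension $n_B$. The estimator $(\hat m,\hat f,\hat s)$ is a global maximizer over $\|m\|,\|f\|\le\rho$ and $\rho^{-1}\le s\le\rho$. The constant $\rho$ is sufficiently large, given the true model and the basis. The smoothing parameter may depend on the data, with $\gamma=o_p(d)$.

Let $\hat\mu_i$ be the conditional mean of $\mu_i$ under the fitted model, and write

$$
\operatorname{MISE}=d^{-1}\sum_{i=1}^d\|\hat\mu_i-\mu_i\|^2 .
$$

The *oracle risk* is the expected integrated squared error of the conditional mean under the true model.

### 3.2 Define the population fit with an unrestricted design function

Since the true mean is zero, the expected likelihood is always maximized at $m=0$. It then depends on $f$ only through the joint law of $\{g(x),f(x)\}$.

Let $P$ be the law of $g(x)$. A *fit* is a pair $(Q,s)$, where $s>0$ and $Q$ is a law for $(g,f)\in\mathbb R^{K_0}\times\mathbb R^K$ with first marginal $P$. Draw *sites* $(g_1,f_1),\dots,(g_n,f_n)$ and $(g_*,f_*)$ independently from $Q$. Let $F$ have rows $f_j^{\mathrm T}$, and put

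$$
Y_j=g_j^{\mathrm T}u+\epsilon_j,\qquad \Sigma=sI+FF^{\mathrm T},\qquad \hat u=F^{\mathrm T}\Sigma^{-1}Y.
$$

The likelihood criterion, fitted total variance and prediction risk are

$$
L=E(\log\det\Sigma+Y^{\mathrm T}\Sigma^{-1}Y),\qquad N=E|f_*|^2,\qquad R=E(f_*^{\mathrm T}\hat u-g_*^{\mathrm T}u)^2 .
$$

A fit is *optimal* if it minimizes $L$. Optimal fits exist when $K<n$ (Lemma 1). The infimum of $L$ over functions $f$ equals its minimum over fits, as shown in the proof of Lemma 3. Thus any function which maximizes the expected likelihood gives an optimal fit.

## 4 Asymptotic theory

### 4.1 A single localized component is amplified

**Theorem 1.** *Assume (A1)–(A3) and $1\le K<n$. Let $g^0:[0,1]\to\mathbb R^K$ be continuous, with linearly independent components and oracle risk $R_0$. Let $\omega$ be the largest eigenvalue of*

$$
E\Big[\Big\{I+\sigma^{-2}\sum_{j=2}^n g^0(x_j)g^0(x_j)^{\mathrm T}\Big\}^{-1}\Big].
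$$

*Fix $\delta,\eta>0$. For all sufficiently large $n_B$ there is a spline model with $K+1$ components such that:*

*(i) its first $K$ components are within $\eta$ of $g^0$ in $L^2$, its last component has squared norm within $\eta$ of $\delta$, and its oracle risk is below $R_0+\delta+\eta$;*

*(ii) with probability tending to one as $d\to\infty$, the $K$-component estimator satisfies*

$$
|\hat s-\sigma^2|<\eta,\qquad \operatorname{MISE}>R_0+\delta/\omega-\eta .
$$

All proofs are given in Appendix A.

If $g^0(x_2),\dots,g^0(x_n)$ span $\mathbb R^K$ almost surely, then $\omega\to0$ as $\sigma\to0$. More precise measurements therefore increase the lower bound on the amplification. For a random intercept of unit variance, $1/\omega=1+(n-1)/\sigma^2$. With $\sigma=0.1$ and $n=10$, an omitted component of variance $0.001$ can add $0.9$ to the error.

### 4.2 The amplification can compound exponentially

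**Theorem 2.** *Assume (A1)–(A3). Fix $\lambda_1>\lambda_2>0$ and $\eta>0$, and write $p=(n-1)/\sigma^2$. For all sufficiently large $n_B$ there is a two-component spline model, with eigenvalues within $\eta$ of $\lambda_1$ and $\lambda_2$, for which the one-component estimator satisfies*

$$
|\hat s-\sigma^2|<\eta,\qquad
\|\hat f\|^2>\frac{(1+p\lambda_2)e^{p\lambda_1}-1}{p}-\eta,\qquad
\operatorname{MISE}>\lambda_2e^{p\lambda_1}
\tag{1}
$$

*with probability tending to one as $d\to\infty$. There is also a step function $g$ with such eigenvalues for which $(s,N,R)$ satisfies the same three inequalities at every optimal one-component fit.*

The construction repeats one step. Suppose that the fitted variance is $N$, and add a very narrow spike of true variance $\delta$ which is uncorrelated with $\int f\mu_i$. The likelihood assigns it variance $\delta(1+pN)$, so $1+pN$ is multiplied by $1+p\delta$. We divide the first component among many successively narrower spikes. An arbitrarily small second component suffices to keep each spike almost uncorrelated with the preceding fit, and the product of the factors tends to $e^{p\lambda_1}$.

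The sequential rule of Ogden (2024) stops at $K=1$ if the fraction of variance explained, relative to the two-component fit, exceeds a threshold $t_{\mathrm{FVE}}$. Different versions of that paper define this fraction as

$$
\frac{\hat s_0-\hat s_1}{\hat s_0-\hat s_2}\qquad\text{or}\qquad\frac{\hat\lambda_1}{\hat\lambda_1+\hat\lambda_2}.
$$

Here $\hat s_K$ is the error variance fitted with $K$ components, and $\hat\lambda_1\ge\hat\lambda_2$ are the eigenvalues of the two-component fit.

**Corollary 1.** *In Theorem 2, suppose that $\lambda_1/(\lambda_1+\lambda_2)>t_{\mathrm{FVE}}$ and that $\eta$ is sufficiently small. With probability tending to one, both rules select $K=1$ and the selected fit satisfies (1).*

Taking $\sigma$ small, no threshold below one prevents the selected model from being arbitrarily less accurate than the population mean. The fitted error variance gives no warning, since it is almost correct.

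### 4.3 The exponent is sharp for one-component population fits

**Theorem 3.** *Assume (A1) and (A2), with any $K_0$. For an optimal one-component fit, write $\tau=(n-1)(T+\sigma^2)/s$. Then*

$$
\frac{n-1}{n-3/4}\,\sigma^2\le s\le T+\sigma^2,\qquad
\max(N,R)\le s\exp(\tau+C_n\tau^{3/4}),
$$

*where $C_n$ depends only on $n$. Conversely, there are two-component processes whose optimal one-component fits have arbitrarily large $\tau$ and satisfy $\min(N,R)\ge s\exp(\tau-2n)$.*

The upper bound requires no smoothness and does not depend on $\sup|g|$. To express it through the true error variance, let $R^*(T)$ be the supremum of the risks of optimal one-component fits, over processes with total variance at most $T$. For fixed $n$ and $\sigma$, Theorems 2 and 3 give

$$
n-1\le\liminf_{T\to\infty}\frac{\sigma^2}{T}\log R^*(T)
\le\limsup_{T\to\infty}\frac{\sigma^2}{T}\log R^*(T)\le n-\frac34 .
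\tag{2}
$$

## 5 Discussion

Fitting fewer components can behave very differently from truncating a larger fit. If $\Pi$ projects onto the leading $K$ eigenfunctions, the oracle predictor satisfies

$$
E\|\Pi\mu_i^{\mathrm{or}}-\mu_i\|^2
=E\|\Pi(\mu_i^{\mathrm{or}}-\mu_i)\|^2+\sum_{k>K}\lambda_k .
$$

In our examples, the model with one more component is correctly specified. Retaining that fit, or projecting its predictions afterwards, avoids the failure.

The examples show what cannot be deduced from the eigenvalues alone. They are not claims about typical data: Theorem 2 uses many very narrow spikes, and we do not quantify the $n_B$ and $d$ it needs. Theorem 3 concerns an unrestricted design function, and is not claimed for a fixed spline space. We have not closed the gap in (2), which would disappear if optimal fits always had $s\ge\sigma^2$. Nor have we determined the worst case for $K\ge2$.

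## Appendix A. Proofs

### A.1 Basic properties of optimal fits

Throughout Lemmas 1–3, $1\le K<n$. Convergence of fits means weak convergence of $Q$ and convergence of $s$ in $(0,\infty)$. The functionals $L$, $N$ and $R$ are lower semicontinuous, being integrals of continuous functions of the sites which are bounded below. They are continuous when the supports are uniformly bounded.

We use the ridge identity

$$
Y^{\mathrm T}\Sigma^{-1}Y=\min_z\{|z|^2+|Y-Fz|^2/s\}. \tag{S1}
$$

Under the fitted model, the conditional covariance and mean of the random effects given observations $2,\dots,n$ are

$$
V=\Big(I+s^{-1}\sum_{j\ge2}f_jf_j^{\mathrm T}\Big)^{-1},\qquad
\tilde u=s^{-1}V\sum_{j\ge2}f_jY_j .
$$

The Cauchy–Schwarz inequality gives

$$
(t^{\mathrm T}\tilde u)^2\le(t^{\mathrm T}Vt)\,\tilde u^{\mathrm T}V^{-1}\tilde u\le(t^{\mathrm T}Vt)\,s^{-1}\sum_{j\ge2}Y_j^2. \tag{S2}
$$

Let $L_-$ be the criterion for $n-1$ observations. Factorizing the normal density gives

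$$
L=L_-+\int\Gamma(g,f)\,dQ,\qquad
\Gamma(g,t)=E\left\{\log(s+t^{\mathrm T}Vt)+\frac{(g^{\mathrm T}u-t^{\mathrm T}\tilde u)^2+\sigma^2}{s+t^{\mathrm T}Vt}\right\}. \tag{S3}
$$

**Lemma 1.** *(i) An upper bound on $L$ confines $s$ to a compact subset of $(0,\infty)$ and bounds $E\log(1+|f|^2)$. Optimal fits exist and have $L\le n\log(T+\sigma^2)+n$.*

*(ii) At an optimal fit, for each $t$, we have $\Gamma(g,f)\le\Gamma(g,t)$ almost surely. Moreover, $|f|\le C\exp(C|g|^2)$ almost surely, where $C$ depends only on $n$, $\sigma$ and an upper bound on $T$.*

*(iii) If the support of $P$ spans a space of dimension $K$, every optimal fit has $s=\sigma^2$ and $f=Og$, for an isometry $O$ of that space onto $\mathbb R^K$.*

*Proof.* (i) Since $K<n$, $s$ is an eigenvalue of $\Sigma$. Hence

$$
L\ge n\log s+\sigma^2/s+E\log(1+|f|^2/s).
$$

This gives the first assertion. Tightness and lower semicontinuity give existence. The last bound is the value of $L$ at $f=0$, $s=T+\sigma^2$.

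(ii) Obtain $Q'$ from $Q$ by replacing $f$ with $t$ wherever $\Gamma(g,t)<\Gamma(g,f)$. The criterion at $(1-h)Q+hQ'$ is a polynomial in $h$, whose coefficients are finite by (i). By symmetry and (S3), its derivative at zero is $n\int\Gamma\,d(Q'-Q)$. This cannot be negative, so the replacement occurs on a null set.

By (i), $\operatorname{pr}(V\succeq cI)\ge1/2$ for some $c>0$ depending only on the stated quantities. Taking $t=0$ gives $\tfrac12\log(1+c|f|^2/s)\le(|g|^2+\sigma^2)/s$, which bounds $|f|$ as claimed.

(iii) Identify the span with $\mathbb R^K$. The true covariance matrix is attainable and uniquely minimizes the conditional criterion. Thus $f_1^{\mathrm T}f_2=g_1^{\mathrm T}g_2$ almost surely. Multiplying by $g_2$ and averaging over the second site gives $g=Af$ for a square matrix $A$. Both $g$ and $f$ therefore have full rank, and $f_1^{\mathrm T}(I-A^{\mathrm T}A)f_2=0$ shows that $A$ is orthogonal. The diagonal covariance entries give $s=\sigma^2$. ∎

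### A.2 The effect of adding one spike

Let $P$ have bounded support and let $G\ne0$. For small $q>0$, define

$$
P_q=(1-q)P+q\,\delta_{G/\sqrt q},
$$

where $\delta_z$ denotes a point mass. We call the new atom the *spike*. A fit to $P_q$ consists of $s$, the conditional law $Q^0$ off the spike, and the conditional law $\chi$ of $w=\sqrt q\,f$ on the spike.

**Lemma 2.** *Let $(Q_q^0,\chi_q,s_q)$ be optimal for $P_q$. The supports of $Q_q^0$ and $\chi_q$ are uniformly bounded as $q\to0$. Every sequence $q\to0$ has a subsequence along which $(Q_q^0,s_q)$ converges to an optimal fit $(Q,s)$ for $P$, and $\chi_q$ converges to a law $\chi$ concentrated on the minimizers over $w\neq0$ of*

$$
\Lambda(w)=E_{Q,s}\left\{\log(w^{\mathrm T}Vw)+\frac{(G^{\mathrm T}u-w^{\mathrm T}\tilde u)^2}{w^{\mathrm T}Vw}\right\}.
$$

*Proof.* The total variance of $P_q$ is bounded. By Lemma 1, $s_q$ lies in a compact subset of $(0,\infty)$ and the supports of $Q_q^0$ are uniformly bounded. Hence $V\succeq cI$ on the event $\mathcal A$ that none of sites $2,\dots,n$ is on the spike, and $\operatorname{pr}(\mathcal A^c)\le nq$.

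Fix a unit vector $w_0$. By (S2) and the independence of $u$ and $V$,

$$
\Gamma\Big(\frac G{\sqrt q},\frac{w_0}{\sqrt q}\Big)
\le\log\frac1q+C+2|G|^2E\frac1{qs_q+w_0^{\mathrm T}Vw_0}
\le\log\frac1q+C',
$$

where the last step treats $\mathcal A$ and $\mathcal A^c$ separately. For any $w\ne0$,

$$
\Gamma\Big(\frac G{\sqrt q},\frac w{\sqrt q}\Big)\ge\operatorname{pr}(\mathcal A)\log(c|w|^2/q)-C.
$$

Since $q\log(1/q)\to0$, Lemma 1(ii) bounds the support of $\chi_q$ uniformly. We may therefore pass to a convergent subsequence.

Splitting the criterion according to whether zero, one or several sites are on the spike gives

$$
L=(1-q)^nL(Q^0,s)+nq(1-q)^{n-1}\Big\{L_-(Q^0,s)+\log\frac1q+\int\Lambda_q\,d\chi\Big\}+\Delta, \tag{S4}
$$

where

$$
\Lambda_q(w)=E_{Q^0,s}\left\{\log(qs+w^{\mathrm T}Vw)+\frac{(G^{\mathrm T}u-w^{\mathrm T}\tilde u)^2+q\sigma^2}{qs+w^{\mathrm T}Vw}\right\}.
$$

Because $\log\det\Sigma\ge n\log s$, the expression in braces in (S4) is bounded below, and $\Delta\ge-Cq^2$.

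If $\chi$ is a point mass at a fixed $w_0\ne0$, then also $\Delta\le Cq^2\log(1/q)$. To see this, take $z=w_0G^{\mathrm T}u/|w_0|^2$ in (S1). The residual at every spike site is then just the measurement error, and the other residuals have bounded second moments. The log determinant is $O\{\log(1/q)\}$.

We now make two comparisons. First, compare with an optimal fit for $P$, extended by a point mass on the spike. This gives $L(Q_q^0,s_q)\le\min L+o(1)$, where the minimum is over fits to $P$. Thus the limit $(Q,s)$ is optimal.

Second, keep $(Q_q^0,s_q)$ and replace $\chi_q$ by a point mass at any $w_0\ne0$. This gives

$$
\int\Lambda_q\,d\chi_q\le\Lambda(w_0)+o(1).
$$

If $w_q\to w\ne0$, then $\Lambda_q(w_q)\to\Lambda(w)$. If $w_q\to0$, then $\Lambda_q(w_q)\to\infty$, since the denominator tends uniformly to zero while the conditional mean of the numerator tends uniformly to $|G|^2$. In particular, the $\Lambda_q$ are eventually uniformly bounded below on bounded sets.

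Set $\Lambda(0)=\infty$. Skorokhod's representation and Fatou's lemma give $\int\Lambda\,d\chi\le\Lambda(w_0)$ for every $w_0\ne0$, which proves the result. ∎

### A.3 From optimal fits to the spline estimator

A bounded piecewise continuous function is an almost-everywhere limit of uniformly bounded splines as $n_B\to\infty$. For instance, we may use local values of the function as B-spline coefficients.

**Lemma 3.** *Let $g$ be bounded and piecewise continuous, with such approximations $g_{n_B}$. Suppose that every optimal $K$-component fit for $g$ satisfies $|s-\sigma^2|<\eta$, $N>N_*$ and $R>R_*$. For all sufficiently large $n_B$, under the true model $g_{n_B}$, the estimator in (A3) satisfies*

$$
|\hat s-\sigma^2|<\eta,\qquad\|\hat f\|^2>N_*,\qquad\operatorname{MISE}>R_*
$$

*with probability tending to one.*

*Proof.* Let $\mathcal M_{n_B}$ be the set of spline parameters minimizing the expected criterion under $g_{n_B}$. A non-zero mean adds a positive quadratic term, so these parameters have $m=0$. In a finite-dimensional function space, $\int\log(1+|f|^2)\to\infty$ as $\|f\|\to\infty$. Lemma 1(i) therefore shows that $\mathcal M_{n_B}$ is non-empty and compact, and that the associated fits form a relatively compact family as $n_B$ varies.

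Take an optimal fit for $g$, which has bounded support by Lemma 1(ii). Write it as the law of $\{g(x),\psi(x,z)\}$, with $z$ independent and uniform and $\psi$ bounded and measurable. Approximate $\psi$ boundedly in measure by continuous functions. Replace $z$ by the fractional part of $kx$, which becomes independent of $\{x,g(x)\}$ as $k\to\infty$. Finally, approximate the resulting piecewise continuous function by splines.

Each step changes $L$ by an arbitrarily small amount. Thus the spline minima of $L$ have limit superior at most the optimal value. By lower semicontinuity, every limit point of fits from $\mathcal M_{n_B}$ is optimal. Lower semicontinuity of $N$ and $R$ then shows that the three strict inequalities hold throughout $\mathcal M_{n_B}$ for all large $n_B$.

Fix such an $n_B$, and take $\rho$ large enough that the parameter space contains $\mathcal M_{n_B}$. The log-likelihood and integrated squared error for one cluster are continuous in the parameter, with envelope $C(1+|Y|^2+|u|^2)$. Their averages therefore converge uniformly on this compact space (van der Vaart, 1998, Example 19.8). The penalty divided by $d$ is uniformly $o_p(1)$. Hence the distance from the estimator to $\mathcal M_{n_B}$ tends to zero in probability, and the conclusions follow. ∎

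### A.4 Proof of Theorem 1

Define $g(x)=(g^0\{x/(1-q)\},0)$ for $x\le1-q$, and $g(x)=(0,\sqrt{\delta/q})$ otherwise. Its law is $P_q$, where $P$ is the law of $(g^0(x),0)$ and $G=(0,\sqrt\delta)$.

Consider the predictor which uses the original oracle off the spike and zero on it, and which predicts zero for any cluster with an observation on the spike. Its risk is at most $R_0+\delta+O(q)$. This bounds the new oracle risk.

Take a subsequence as in Lemma 2. By Lemma 1(iii), after a rotation the limit has $s=\sigma^2$ and $f=g^0$. Under this limit, $G^{\mathrm T}u$ is independent of $(V,\tilde u,\hat u)$. Hence

$$
\Lambda(tw)=\log t^2+t^{-2}\delta\,E\{(w^{\mathrm T}Vw)^{-1}\}+\text{terms not involving }t .
$$

At a minimizer $w$, differentiation at $t=1$ and Jensen's inequality give

$$
1=\delta\,E\{(w^{\mathrm T}Vw)^{-1}\}\ge\delta/(\omega|w|^2).
$$

The limiting model is correctly specified, and its posterior covariance from $n$ observations is at most $V$. Thus $E(\hat u\hat u^{\mathrm T})\succeq I-E(V)\succeq(1-\omega)I$, and

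$$
E(w^{\mathrm T}\hat u-G^{\mathrm T}u)^2\ge(1-\omega)\delta/\omega+\delta=\delta/\omega .
$$

In the risk, keep only clusters with no observation on the spike, and split according to whether the prediction site is on it. This gives

$$
\liminf R\ge R_0+\int E(w^{\mathrm T}\hat u-G^{\mathrm T}u)^2\,d\chi(w)\ge R_0+\delta/\omega .
$$

For sufficiently small $q$, every optimal fit therefore has $|s-\sigma^2|<\eta$ and $R>R_0+\delta/\omega-\eta$. Lemma 3 gives (ii). Part (i) holds for small $q$ and large $n_B$, since norms and oracle risks converge under bounded almost-everywhere approximation. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

From now on $K=1$. With $W=1+\sum_jf_j^2/s$,

$$
L=n\log s+E\Big\{\log W+\frac{|Y|^2}{s}-\frac{(\sum_jf_jY_j)^2}{s^2W}\Big\}. \tag{S5}
$$

Write $\xi=E\hat u^2$ and $b=\int fg\,dQ$. At an optimal fit, differentiating with respect to the scale of $f$ gives the first relation below. The second follows from the Cauchy–Schwarz inequality:

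$$
\xi=E(1-W^{-1}),\qquad R=N\xi-2E(\hat u\,b^{\mathrm T}u)+T\ge N\xi-2|b|\xi^{1/2}+T. \tag{S6}
$$

*The effect of one spike.* Put $p_s=(n-1)/s$. Then $E(V^{-1})=1+p_sN$ and $E(u\tilde u/V)=p_sb$, so

$$
\Lambda(w)=\log w^2+\frac{|G|^2(1+p_sN)}{w^2}-\frac{2p_sG^{\mathrm T}b}{w}+\text{constant}.
$$

If $G^{\mathrm T}b>0$, then $\Lambda(w)<\Lambda(-w)$ for $w>0$. The unique minimizer is therefore the positive root of

$$
w^2+p_s(G^{\mathrm T}b)w=|G|^2(1+p_sN). \tag{S7}
$$

By Lemma 2, including its bounds on the supports, the limiting effect of the spike is

$$
(s,\xi,N,b)\longmapsto(s,\ \xi,\ N+w^2,\ b+wG). \tag{S8}
$$

This map is continuous where $G^{\mathrm T}b>0$. In the same limit, the Gram matrix increases by $GG^{\mathrm T}$.

*The choice of spikes.* Start from the constant function $g=(0,\sqrt{\lambda_2})$. By Lemma 1(iii), its optimal fits have, up to the sign of $f$,

$$
s=\sigma^2,\qquad\xi_0=\frac{\lambda_2}{\lambda_2+\sigma^2/n},\qquad N_0=\lambda_2,\qquad b_0=(0,\lambda_2).
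$$

Fix a large integer $J$. For $j=1,\dots,J$, there are two vectors of length $(\lambda_1/J)^{1/2}$ whose angle with $b_{j-1}$ has cosine $1/J$. Let $G_j$ be the one with the smaller first coordinate if $b_{j-1,1}\ge0$, and the one with the larger first coordinate otherwise. Define $w_j$, $N_j$ and $b_j$ by (S7) and (S8), with $s=\sigma^2$.

The following bounds are uniform in $j\le J$. By (S7),

$$
1+pN_j\le(1+p\lambda_1/J)(1+pN_{j-1}).
$$

Thus $N_j$ is bounded, $|w_jG_j|\le C/J$, and $b_j$ is bounded. The choice of angle then gives $0<w_jG_j^{\mathrm T}b_{j-1}=O(J^{-2})$. Consequently,

$$
\lambda_2^2\le|b_j|^2\le\lambda_2^2+O(J^{-1}),\qquad
1+pN_j=(1+p\lambda_1/J)(1+pN_{j-1})+O(J^{-2}).
$$

As $J\to\infty$, we obtain

$$
|b_J|\to\lambda_2,\qquad N_J\to N_\infty=\{(1+p\lambda_2)e^{p\lambda_1}-1\}/p .
$$

We next show by induction that $|b_{j,1}|\le C/J$ for large $J$. If this holds at step $j-1$, then $b_{j-1}$ is within angle $O(J^{-1})$ of the second axis. The two candidate directions are therefore within $O(J^{-1})$ of $(1,0)$ and $(-1,0)$. The chosen step has first coordinate of size at most $C/J$, and its product with $b_{j-1,1}$ is non-positive. This preserves the bound.

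Every $G_j$ is thus within angle $O(J^{-1})$ of the first axis, and

$$
\operatorname{diag}(0,\lambda_2)+\sum_{j=1}^JG_jG_j^{\mathrm T}=\operatorname{diag}(\lambda_1,\lambda_2)+O(J^{-1}). \tag{S9}
$$

*The choice of widths.* Keep $J$ fixed. We claim that, for each $j\le J$ and each tolerance, there is a finitely supported $P$ with two properties. Its Gram matrix is within that tolerance of $\operatorname{diag}(0,\lambda_2)+\sum_{i\le j}G_iG_i^{\mathrm T}$. Every optimal fit, after a possible change of sign, has $(s,\xi,N,b)$ within that tolerance of $(\sigma^2,\xi_0,N_j,b_j)$.

This is true for $j=0$. For the induction step, take a law for $j-1$ with a sufficiently small tolerance, and add the spike $G_j$ with sufficiently small width. Since $G_j^{\mathrm T}b_{j-1}>0$, Lemma 2 and the continuity of (S8) give the claim.

The final law is that of a step function, whose eigenvalues are controlled by (S9). As $J\to\infty$ and the tolerance tends to zero, the lower bound in (S6) tends to

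$$
N_\infty\xi_0-2\lambda_2\xi_0^{1/2}+\lambda_1+\lambda_2
\ge\xi_0(N_\infty-\lambda_2)+\lambda_1
\ge\lambda_2(e^{p\lambda_1}-1)+\lambda_1 .
$$

Here we used $N_\infty-\lambda_2=(\lambda_2+1/p)(e^{p\lambda_1}-1)$ and $1/p\ge\sigma^2/n$. The last expression exceeds $\lambda_2e^{p\lambda_1}$ because $\lambda_1>\lambda_2$. This proves the assertion about optimal fits, and Lemma 3 proves (1). ∎

*Proof of Corollary 1.* The uniform convergence argument in Lemma 3 also applies to the zero- and two-component estimators on their compact parameter spaces. Let $T$ be the total variance of the spline model. With no components, $\hat s_0\to T+\sigma^2$ in probability.

With two components, the true covariance is attainable. Every population minimizer has the true covariance function almost everywhere, and hence everywhere by continuity. It therefore also has $s=\sigma^2$. Thus $\hat s_2$, $\hat\lambda_1$ and $\hat\lambda_2$ are consistent.

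The first fraction is at least $1-\eta/T-o_p(1)$. The second converges to the true eigenvalue fraction. Both exceed $t_{\mathrm{FVE}}$ with probability tending to one when $\eta$ is sufficiently small. ∎

### A.6 Proof of Theorem 3

By Lemma 1(ii), $f$ is bounded, which justifies differentiation under expectations. We derive a stationarity condition at each threshold for $f^2$, then combine these conditions with a suitable weight.

*Step 1: bound the error variance.* Stationarity in $s$ gives

$$
E\operatorname{tr}\Sigma^{-1}=E|\Sigma^{-1}Y|^2\ge\sigma^2E\operatorname{tr}\Sigma^{-2}.
$$

Equivalently, $s\{n-1+E(W^{-1})\}\ge\sigma^2\{n-1+E(W^{-2})\}$. Since $W^{-1}\le W^{-2}+1/4$, we obtain $\sigma^2/s\le(n-3/4)/(n-1)$.

Stationarity under a common rescaling of $\Sigma$ gives $E(Y^{\mathrm T}\Sigma^{-1}Y)=n$. By Lemma 1(i),

$$
0\le E\log W\le n\log\{(T+\sigma^2)/s\}\le n\log\tau . \tag{S10}
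$$

In particular, $s\le T+\sigma^2$ and $\tau\ge1$.

Rescale the responses so that $s=1$. Put

$$
a=f^2,\qquad v=|g|^2+\sigma^2,\qquad\nu=(n-1)Q,\qquad k_{12}=f_1f_2\,g_1^{\mathrm T}g_2 .
$$

Then $\int v\,d\nu=\tau$. The kernel $k_{12}$ is positive semidefinite, and $|k_{12}|\le(a_1a_2v_1v_2)^{1/2}$. All double integrals below are with respect to $\nu\otimes\nu$. We will show that

$$
\log\Big(1+\int a\,d\nu\Big)\le\tau+C_n\tau^{3/4}. \tag{S11}
$$

*Step 2: rescale the fit above a threshold.* For $c>0$, define

$$
\begin{aligned}
S(c)&=\nu(a>c),& M(c)&=1+\int\min(a,c)\,d\nu,& r(c)&=\min\{1,M(c)/c\},\\
U(c)&=\int_{a>c}\frac va\,d\nu,& Z(c)&=\int_{a>c}\Big(\frac va\Big)^{1/2}d\nu,& X(c)&=\int_{a\le c}(va)^{1/2}\,d\nu .
\end{aligned}
$$

Then $M'=S$ almost everywhere, $r$ is non-increasing, $S\le M/c$, $S\le nr$ and $Z^2\le SU$.

Within a cluster, put

$$
A=\sum_{a_j>c}a_j,\qquad D=W-A,\qquad\alpha=\sum_{a_j>c}f_jY_j,\qquad\beta=\sum_{a_j\le c}f_jY_j.
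$$

Multiply $f$ by $e^t$ on $\{a>c\}$ and differentiate (S5) at $t=0$. This gives

$$
E\frac AW=E\,\frac{\alpha^2D+\alpha\beta(D-A)-\beta^2A}{W^2}. \tag{S12}
$$

Multiply by $(n-1)/n$ and expand the sums. Write $W_0=a_1+a_2$, and let $\mathbb E$ average over the sites not being explicitly integrated. When $a_1>c$,

$$
\mathbb E(1-a_1/W)\le r,\qquad\mathbb E(1-W_0/W)\le r.
$$

Indeed, each ratio is at most one, and at most $c^{-1}\{1+\sum_j\min(a_j,c)\}$, where the sum is over the remaining sites. The left side of (S12), after multiplication, is therefore at least $(1-r)S$.

The right side has five parts. Let $\Omega=\{a_2\le c<a_1\}$.

- The diagonal part of $\alpha^2$ is
$$
\int_{a_1>c}v_1a_1\mathbb E(D/W^2)\,d\nu\le U+\iint_\Omega v_1a_1a_2/W_0^2 .
$$
- Since $W^2\ge4a_1a_2$ and $\mathbb ED\le M$, the off-diagonal part of $\alpha^2$ is
$$
\iint_{a_1,a_2>c}k_{12}\mathbb E(D/W^2)\le MZ^2/4\le nrMU .
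$$
- On $\Omega$, we have $|(D-A)/W^2-(a_2-a_1)/W_0^2|\le3(1-W_0/W)/W_0$. The part from $\alpha\beta$ is therefore
$$
\iint_\Omega k_{12}\mathbb E\{(D-A)/W^2\}\le\iint_\Omega k_{12}(a_2-a_1)/W_0^2+3rXZ .
$$
- Since $W_0^{-2}-W^{-2}\le2(1-W_0/W)/W_0^2$, the diagonal part of $\beta^2$ is
$$
-\iint_\Omega v_2a_1a_2\mathbb E(W^{-2})\le-\iint_\Omega v_2a_1a_2/W_0^2+2rMc^{-2}\int_{a\le c}va\,d\nu .
$$
- The off-diagonal part of $\beta^2$ is $-\iint_{a_1,a_2\le c}k_{12}\mathbb E(A/W^2)\le0$. Given the other sites, $A$ is constant and $W^{-2}=\int_0^\infty te^{-tW}dt$ is a positive semidefinite kernel in the first two sites. Its product with $k_{12}$ is also positive semidefinite.

Combining these bounds gives

$$
(1-r)S\le H+U+rM\mathcal E, \tag{S13}
$$

where

$$
H(c)=\iint_\Omega\frac{a_1a_2(v_1-v_2)-(a_1-a_2)k_{12}}{W_0^2},\qquad
\mathcal E=nU+\frac{3XZ}{M}+\frac2{c^2}\int_{a\le c}va\,d\nu .
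$$

By Fubini's theorem, $U$ and $c^{-2}\int_{a\le c}va\,d\nu$ each have integral at most $\tau$ over $c>0$. For the middle term, note that $X(c)\le\int_0^cZ$. Where $S>0$, change variable to $t=M(c)-1$ and put $\zeta(t)=Z(c)/S(c)$, extended by zero. Then $\int\zeta^2dt=\int Z^2/S\,dc\le\tau$.

Hardy's inequality states that $t^{-1}\int_0^t\zeta$ has $L^2(0,\infty)$ norm at most twice that of $\zeta$. Hence

$$
\int\frac{XZ}{M}\,dc\le\int\zeta(t)\,\frac1t\int_0^t\zeta(t')\,dt'\,dt\le2\tau,
\qquad\int(U+\mathcal E)\,dc\le(n+9)\tau . \tag{S14}
$$

*Step 3: choose the weight.* Let $c_0=\exp(4n^2\tau^{2/3})$ and $\eta=\tau^{-1/3}$. Define

$$
B(z)=c_0^2+\int\frac{az}{a+z}\,d\nu,\qquad h(y)=\operatorname{Re}B(\mathrm iy)+\eta B(y),\qquad
\phi(a)=\frac2\pi\int_0^\infty\frac{a^2}{a^2+y^2}\,\frac{dy}{h(y)} .
$$

For $y>0$,

$$
\operatorname{Re}B(\mathrm iy)=c_0^2+\int\frac{ay^2}{a^2+y^2}\,d\nu,\qquad
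\operatorname{Im}B(\mathrm iy)=\int\frac{a^2y}{a^2+y^2}\,d\nu .
$$

Write $\phi_{12}=\{\phi(a_1)-\phi(a_2)\}/(a_1-a_2)$, extended by continuity. We need four properties of $\phi$.

(a) *The kernel $\phi_{12}$ is non-negative and positive semidefinite.* This is an instance of Loewner's positivity of divided differences. A complete Bernstein function has the form $c_1+c_2t+\int t/(t+z)\,d\varpi(z)$, with non-negative constants and measure. This class is a convex cone containing $\sqrt t$, closed under composition and pointwise limits. The reciprocal of a non-zero member has the form $c_3/t+c_4+\int(t+z)^{-1}d\varpi'(z)$, again with non-negative constants and measure (Schilling et al., 2012, Chapter 7).

It follows that $t\mapsto h(\sqrt t)$ is a complete Bernstein function. It is bounded away from zero, so $c_3=0$. After changing variables, $1/h(y)=c_4+\int(y^2+z^2)^{-1}d\varpi''(z)$ for a positive measure $\varpi''$ on $(0,\infty)$. Integrating over $y$ gives

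$$
\phi(a)=c_4a+\int\frac{a}{z(a+z)}\,d\varpi''(z),\qquad
\phi_{12}=c_4+\int\frac{d\varpi''(z)}{(a_1+z)(a_2+z)},
$$

which proves (a).

(b) *For every $a_1>0$, we have $\int a_1a_2\phi_{12}/W_0\,d\nu_2\le1$, where the integral is over the second site.* By the definition of $\phi$, this integral equals

$$
\frac2\pi\int_0^\infty\frac{a_1}{a_1^2+y^2}\,\frac{\operatorname{Re}B(\mathrm iy)-c_0^2}{h(y)}\,dy\le1 .
$$

(c) *We have $\phi'(c)\le c_0^{-2}$ and $\phi'(c)\le4/[\eta\{c_0^2+M(c)\}]$.* Differentiation gives

$$
\phi'(c)=\frac4\pi\int_0^\infty\frac{t^2}{(1+t^2)^2}\,\frac{dt}{h(ct)} .
$$

The first bound follows from $h\ge c_0^2$. Since $B$ is positive, increasing and concave, $h(ct)\ge\eta\min(1,t)B(c)$. Thus $\phi'(c)\le2/\{\eta B(c)\}$. The second bound follows from $B(c)\ge\{c_0^2+M(c)\}/2$.

(d) *We have $\log(1+c_0^{-2}\int a\,d\nu)\le(1+3\eta)\int\phi\,d\nu$.* Let $\theta(y)=\arg B(\mathrm iy)\in[0,\pi/2)$. The function $B$ has positive real part in the first quadrant. It tends there to $c_0^2$ at zero and to $c_0^2+\int a\,d\nu$ at infinity. Integrating $z^{-1}\log B(z)$ around a quarter annulus and taking imaginary parts gives the phase integral of Bode (1945),

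$$
\frac2\pi\int_0^\infty\theta(y)\,\frac{dy}y=\log\Big(1+c_0^{-2}\int a\,d\nu\Big).
$$

Also, $B(y)\le\operatorname{Re}B(\mathrm iy)+\operatorname{Im}B(\mathrm iy)$, because $a^2+y^2\le(a+y)^2$. Using $\tan\theta\ge\theta$,

$$
\frac{\operatorname{Im}B(\mathrm iy)}{h(y)}\ge\frac{\tan\theta}{1+\eta+\eta\tan\theta}\ge\frac{\theta}{1+\eta+\eta\theta}\ge\frac\theta{1+3\eta}.
$$

The integral of the left side against $2\,dy/(\pi y)$ is $\int\phi\,d\nu$. This proves (d).

*Step 4: combine the thresholds.* Fubini's theorem and symmetry give

$$
\int\phi'H\,dc=\frac12\iint\phi_{12}\,\frac{a_1a_2(a_1-a_2)(v_1-v_2)-(a_1-a_2)^2k_{12}}{W_0^2},
$$

where pairs with $W_0=0$ contribute zero. Add $\frac12\iint\phi_{12}k_{12}$, which is non-negative by (a). The numerator becomes

$$
a_1a_2\{(a_1-a_2)(v_1-v_2)+4k_{12}\}\le a_1a_2W_0(v_1+v_2),
$$

since $2k_{12}\le a_2v_1+a_1v_2$. By (b),

$$
\int\phi'H\,dc\le\iint v_1\,\frac{a_1a_2\phi_{12}}{W_0}\le\tau . \tag{S15}
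$$

Put $\kappa=(1+\log\tau)/(4\tau^{2/3})$, so that $n/c_0\le\kappa\le1/2$. Concavity gives $\min(a/c_0,1)\le\log(1+a)/\log(1+c_0)$. By (S10),

$$
r(c_0)\le c_0^{-1}+\frac{n(n-1)\log\tau}{\log c_0}\le\kappa .
$$

Thus $r\le\kappa$ for $c\ge c_0$, while $M\le nc_0$ for $c\le c_0$. In both cases $rM/(c_0^2+M)\le\kappa$. We also have $1/(c_0^2+M)\le\kappa$. Property (c) and (S14) now give

$$
\int\phi'(U+rM\mathcal E)\,dc\le4(n+9)\kappa\tau/\eta .
$$

Since $\int\phi'S\,dc=\int\phi\,d\nu$, splitting at $c_0$ gives

$$
\int\phi'rS\,dc\le\kappa\int\phi\,d\nu+M(c_0)/c_0^2\le\kappa\int\phi\,d\nu+1.
$$

Integrating (S13) against $\phi'$ and using (S15) therefore yields

$$
(1-\kappa)\int\phi\,d\nu\le\tau+4(n+9)\kappa\tau/\eta+1 .
$$

By (d),

$$
\log\Big(1+\int a\,d\nu\Big)\le2\log c_0+(1+3\eta)\int\phi\,d\nu
\le\tau+C_n\tau^{2/3}(1+\log\tau),
$$

which implies (S11).

In the original units, $\int a\,d\nu=(n-1)N/s$, so (S11) bounds $N$. By (S6), $\xi\le1$ and hence $R\le2N+2T$. Since $T/s\le\tau$, the bound on $R$ follows after increasing $C_n$.

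For the converse, apply the last assertion of Theorem 2 with $\lambda_2=\sigma^2$ and $\lambda_1$ arbitrarily large. For small $\eta$ in that theorem, $\min(N,R)>\sigma^2e^{p\lambda_1}$. As this tolerance tends to zero, $s\to\sigma^2$ and $\tau\to p\lambda_1+2(n-1)$. Hence $\min(N,R)\ge s\exp(\tau-2n)$ once the tolerance is sufficiently small. ∎
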